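# Smooth Sensitivity with Error Bars

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth sensitivity mechanism adds noise whose scale depends on the dataset. That scale must stay secret, so the recipient of the answer does not learn how accurate it is. Hladík and Tětek showed that, with their PolyPlace distribution, *using* a secret scale costs almost nothing. What does it cost to also *publish* an error bar?

We give a joint distribution for the answer and its scale, which we call PolyPivot. It is $\varepsilon$-differentially private for every smoothness parameter $\gamma<\varepsilon$. A single release gives closed-form confidence intervals with exact coverage $1-\beta$, for every $\beta$ and on every dataset. As $\varepsilon$ and $\gamma/\varepsilon$ tend to $0$, their length is worst-case optimal up to a factor $1+o(1)$ among mechanisms with an accurate answer, uniformly in $\beta\le 1/2$.

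We also determine the price of an error bar in two regimes. As $\beta\to0$, the true error quantile grows like $\beta^{-\gamma/\varepsilon}$, but the shortest error bar that can accompany an accurate answer grows like $\beta^{-\gamma/(\varepsilon-\gamma)}$. For fixed $\beta$ and high privacy, the optimal relative overhead over the Laplace interval is of order $(\gamma/\varepsilon)^{2/3}$, and we find its exact constant.

## 1 Introduction

A useful feature of differential privacy is that the mechanism can be public. With the Laplace mechanism, even the noise distribution is public. If the query has global sensitivity $\Delta$, anybody can attach the error bar $\pm\ln(1/\beta)\Delta/\varepsilon$ to the answer, and it is correct with probability exactly $1-\beta$.

Smooth sensitivity [13] gives up this feature in exchange for smaller noise. It replaces $\Delta$ by a dataset-dependent quantity $S(D)$, which changes by a factor of at most $e^\gamma$ between neighboring datasets. Write
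$$\alpha=\varepsilon/\gamma,\qquad \ell=\ln(1/\beta).$$
Hladík and Tětek [9] gave a noise distribution, PolyPlace, that works for all $\alpha>1$. In units of $S(D)/\varepsilon$, the $(1-\beta)$-quantile of its error is $\ell+O(1/\alpha)$ for fixed $\beta$, and $\Theta(\beta^{-1/\alpha})$ for fixed $\alpha$. One reason for this performance is that PolyPlace does not divide the privacy budget between the location and the scale of the noise. However, the quantile is a multiple of $S(D)$ and cannot be published. Does the scale remain almost free if the mechanism has to report its own accuracy?

We show that the two main advantages of PolyPlace survive: the range $\gamma<\varepsilon$ and the convergence to the Laplace mechanism. The two rates above do not survive, and we find what replaces them. Call the expected half-length of an error bar, in units of $S(D)/\varepsilon$, its *width*.

**Theorem 1** (Informal version of Theorems 7, 10 and 12 and Corollary 13). *Let $0<\gamma<\varepsilon$. For every query $q$, there is an $\varepsilon$-DP mechanism that releases an unbiased answer $Y$ and a scale $\hat S$ such that, for every dataset $D$ and every $t\ge0$,*
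$$\Pr\big[\,|Y-q(D)|>t\hat S/\gamma\,\big]=(1+t)^{-(\alpha-1)}.$$
*This gives error bars of width $\kappa_\alpha\,\alpha(\beta^{-1/(\alpha-1)}-1)$, where $\kappa_\alpha<1.6$ and $\kappa_\alpha\to1$ as $\alpha\to\infty$. For a worst-case query, the following hold.*

1. *Among mechanisms with expected error $O(S(D)/\varepsilon)$, the exponent $1/(\alpha-1)$ is optimal for all $\gamma<\varepsilon$.*
2. *In the same class, the width is optimal up to a factor $1+o(1)$ as $\alpha\to\infty$ and $\varepsilon\to0$, uniformly in $\beta\le1/2$.*
3. *For fixed $\beta$, the optimal width among all $\varepsilon$-DP mechanisms is*
$$\ell+\frac12\Big(\frac{3\ell^2}{\alpha}\Big)^{2/3}+O\Big(\frac1\alpha+\varepsilon\Big).$$

By the first item, a smooth sensitivity answer is more accurate than any private mechanism can certify, by a factor polynomial in $1/\beta$. By the third, publishing the scale costs order $\alpha^{-2/3}$, whereas merely using it costs $O(\alpha^{-1})$. The width in the third item is attained by a second mechanism, which is tuned to $\beta$.

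The second-order term is identified only when $\varepsilon=o(\alpha^{-2/3})$. Some restriction to small $\varepsilon$ is to be expected, since for fixed $\varepsilon$ staircase noise already beats Laplace noise under global sensitivity [6]. Our lower bounds concern a worst-case query, and particular queries may admit shorter bars.

### 1.1 One Release vs. Two Releases

There is a simple known way to obtain an error bar. The logarithm of $S(D)$ has global sensitivity at most $\gamma$, so one can spend part of the budget on releasing it (see, e.g., [14]) and the rest on the answer.

In Appendix B, we analyze this approach with Laplace noise for $\ln S(D)$ and PolyPlace noise for the answer. Its width is finite only if $\gamma<\varepsilon/2$, and is then $\Omega(\beta^{-2/\alpha})$. The joint release thus doubles the range of $\gamma$. Where both approaches apply, we have $1/(\alpha-1)<2/\alpha$, so the joint release is better by an unbounded factor as $\beta\to0$.

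### 1.2 Technical Overview

We view $(q(D),S(D))$ as a point of the upper half-plane, in which horizontal steps may be proportional to the height. This is a hyperbolic geometry. A cheap way to travel far is to increase the scale, move, and decrease the scale again. Our mechanism outputs another point of the half-plane, with a density that is essentially exponential in the length of such a route. In suitable coordinates the density factorizes, which gives the exact coverage.

The same picture explains the exponent $\alpha-1$. Suppose the width is $K$, and take a dataset of scale $K$. Group privacy transfers to it, with weight about $K^{-\alpha}$, the typical outputs of about $K$ datasets of scale $1$ whose error bars miss its query value. If the answers are accurate, these sets of outputs are disjoint, and so $\beta\gtrsim K\cdot K^{-\alpha}$.

For the second-order bound, we average over all datasets and use a test function that measures how much privacy budget the shifts leave unused. This slack increases the failure probability. On the other hand, it is the only budget that can pay for an error bar whose length is concentrated. Spreading the length over a window of size $b$ costs order $b^2$ by convexity, and requires slack of order $1/(\alpha b)$. The two costs balance at $b\approx\alpha^{-1/3}$.

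### 1.3 Related Work

Smooth sensitivity is due to Nissim, Raskhodnikova and Smith [13]. Better noise distributions were given by Bun and Steinke [3] and by Hladík and Tětek [9], and staircase-type noise is considered in [1]. These works release a point estimate.

The closest work is by Sun, Dong and Yi [16]. They construct private confidence intervals for several data-dependent techniques, including smooth sensitivity, with utility matching the underlying mechanism up to constant factors. We obtain exact coverage, the optimal dependence on $\beta$, and sharp constants. Theorem 10 also shows that, around a PolyPlace answer, no such factor can be independent of $\beta$.

Drechsler et al. [4] identify the secret noise scale as an obstacle to inference about the median. Humphries et al. [10] study intervals around a private median, and point out that estimating the interval can degrade the point estimate. Karwa and Vadhan [11] give upper and lower bounds for private confidence intervals for a Gaussian mean. As in [10, 16], our intervals are for $q(D)$ itself and do not account for sampling error.

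We use several known ideas. Densities that are exponential in a distance underlie the $K$-norm mechanism [8] and the Laplace mechanism on manifolds [15]. Our first lower bound is a packing argument in the style of [8]. The second uses the averaging idea of the Hunt–Stein theorem (see [2, 12]) and the Epanechnikov kernel [5].

## 2 Preliminaries

### 2.1 Differential Privacy

Datasets come with a symmetric adjacency relation $\sim$, whose graph distance we denote by $d$. A mechanism $M$ is $\varepsilon$-DP if $\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]$ for all $D\sim D'$ and all measurable $E$. For datasets at distance $n$, the same holds with $e^{\varepsilon n}$ (group privacy).

**Definition 2** ([13]). For a real-valued query $q$, let $\mathrm{LS}(D)=\sup_{D'\sim D}|q(D)-q(D')|$. The *$\gamma$-smooth sensitivity* of $q$ is
$$S(D)=\sup_{D'}e^{-\gamma d(D,D')}\,\mathrm{LS}(D').$$

We assume that $0<S(D)<\infty$ and $\alpha=\varepsilon/\gamma>1$. Our mechanisms use only the following property of $S$, so they work with any smooth upper bound. If $(v,S)$ and $(v',S')$ are the values of $(q,S)$ on neighboring datasets, then
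$$e^{-\gamma}\le S'/S\le e^{\gamma}\qquad\text{and}\qquad|v-v'|\le\min(S,S').\tag{1}$$

**Definition 3.** Consider a mechanism that outputs a pair $(Y,H)\in\mathbb R\times[0,\infty)$. It has *level* $\beta$, *width* $K$ and *error* $A$ if, respectively, on every dataset $D$,
$$\Pr[|Y-q(D)|>H]\le\beta,\qquad \mathbb E H\le K\,\frac{S(D)}{\varepsilon},\qquad \mathbb E|Y-q(D)|\le A\,\frac{S(D)}{\varepsilon}.$$

Throughout, $\beta\in(0,1)$, $\ell=\ln(1/\beta)$, $x_+=\max(x,0)$, and
$$L(\beta)=\alpha\big(\beta^{-1/(\alpha-1)}-1\big).$$
Note that $L(\beta)\ge\ell$, and that $L(\beta)/\ell\to1$ as $\alpha\to\infty$, uniformly for bounded $\ell$.

### 2.2 Invariant Means

Let $G=\mathbb R\times(0,\infty)$ be the affine group, with product $(v,S)(t,c)=(v+St,Sc)$. It is solvable, and hence amenable as a discrete group [7]. This means the following.

**Fact 4.** There is a linear functional $\mathfrak m$ on the space of all bounded functions $F:G\to\mathbb R$ such that $\inf F\le\mathfrak m(F)\le\sup F$, and $\mathfrak m(D\mapsto F(Dg))=\mathfrak m(F)$ for every $g\in G$.

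## 3 A Mechanism with Exact Error Bars

**Definition 5.** For $\alpha>1$, $\mathrm{PolyPivot}(\alpha)$ is the distribution of
$$(X,Z)=\big(\sigma e^VB,\ e^V(1-B)\big).$$
Here $\sigma,B,V$ are independent, $\sigma$ is a uniform sign, $B\sim\mathrm{Beta}(1,\alpha-1)$, and $V$ has density proportional to
$$\begin{cases}e^{\alpha v}&\text{if }v<0,\\ \cosh(v/2)^{-2\alpha}&\text{if }v\ge0.\end{cases}$$

The two branches have masses $1/\alpha$ and $c_\alpha=\sqrt\pi\,\Gamma(\alpha)/\Gamma(\alpha+\frac12)$. Sampling is easy: the first branch is a negated exponential, and the second is the law of $|\ln(G_1/G_2)|$ for independent $G_1,G_2\sim\mathrm{Gamma}(\alpha)$.

We first record the joint density. The proof is in Appendix A.

**Lemma 6.** *Let $W(s,r)=\max\{s,(s+r)/2\}^2/s$. The density of $\mathrm{PolyPivot}(\alpha)$ on $\mathbb R\times(0,\infty)$ is*
$$C_\alpha\,z^{\alpha-2}\,W(1,z+|x|)^{-\alpha}$$
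*for a constant $C_\alpha$.*

Our main positive result is as follows.

**Theorem 7.** *Let $0<\gamma<\varepsilon$ and $(X,Z)\sim\mathrm{PolyPivot}(\alpha)$. Releasing*
$$Y=q(D)+\frac{S(D)}{\gamma}X,\qquad \hat S=S(D)\,Z$$
*is $\varepsilon$-DP. For every $\beta$ and $D$, the error bar $H=L(\beta)\hat S/\varepsilon$ satisfies*
$$\Pr[|Y-q(D)|>H]=\beta.$$
*The pair $(Y,H)$ has width $\kappa_\alpha L(\beta)$ and error $\kappa_\alpha\frac{\alpha}{\alpha-1}$, where*
$$\kappa_\alpha=1+\frac{2\alpha}{(\alpha+1)(1+\alpha c_\alpha)}\le1+\frac{\min\{1,\,2/\sqrt\alpha\}}{\sqrt\pi}.$$
*The answer $Y$ is unbiased. As $\alpha\to\infty$, its variance is $(1+O(\alpha^{-1/2}))\,2S(D)^2/\varepsilon^2$.*

*Proof.* We have $|X|/Z=B/(1-B)$, and so
$$\Pr[|X|>tZ]=\Pr\Big[1-B<\frac1{1+t}\Big]=(1+t)^{-(\alpha-1)}.$$
Taking $t=L(\beta)/\alpha$ gives the coverage. The claims about moments follow from Lemma 9.

For privacy, put $s=S(D)/\gamma$. The function $W$ is homogeneous of degree one. By Lemma 6, the density of $(Y,\hat S/\gamma)$ at $(y,z)$ is therefore
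$$C_\alpha\,z^{\alpha-2}\,W(s,r)^{-\alpha},\qquad r=z+|y-q(D)|.\tag{2}$$
Let $s',r'$ be the corresponding values for a neighboring dataset. By (1), they satisfy the assumptions of Lemma 8. Hence the density changes by a factor of at most $e^{\gamma\alpha}=e^\varepsilon$. ∎

*Remark.* The construction extends to queries with values in a $k$-dimensional normed space when $\alpha>k$. Use the density proportional to $z^{\alpha-k-1}W(1,z+\|x\|)^{-\alpha}$. The privacy proof is unchanged, and polar coordinates give $\|X\|/Z=B/(1-B)$ with $B\sim\mathrm{Beta}(k,\alpha-k)$.

### 3.1 Proving Privacy

**Lemma 8.** *Let $s,s',r,r'>0$ satisfy $e^{-\gamma}\le s'/s\le e^\gamma$ and $|r-r'|\le\gamma\min(s,s')$. Then $W(s',r')\le e^\gamma W(s,r)$.*

*Proof.* Let $\lambda=\ln(s'/s)$ and $\mu=(\gamma+\lambda)/2$, so that $\mu\ge\max(0,\lambda)$. Let $m=\max\{s,(s+r)/2\}$, and define $m'$ in the same way. The claim is equivalent to $m'\le e^\mu m$.

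First, $s'=e^\lambda s\le e^\mu m$. Second,
$$\frac{s'+r'}2\le m+\frac s2\Big(e^\lambda-1+\gamma\min(1,e^\lambda)\Big).$$
Since $s\le m$ and $\mu\ge0$, it is enough to show that
$$2\big(e^{(\gamma+\lambda)/2}-1\big)-(e^\lambda-1)-\gamma\min(1,e^\lambda)\ge0.$$
Fix $\lambda$. For $\gamma\ge|\lambda|$, the left-hand side is non-decreasing in $\gamma$, as its derivative is $e^{\mu}-\min(1,e^\lambda)\ge0$. At $\gamma=|\lambda|$, it equals $e^\lambda-1-\lambda$ if $\lambda\ge0$, and $1-e^\lambda(1-\lambda)$ otherwise. Both are non-negative. ∎

### 3.2 Properties of the PolyPivot Distribution

The next lemma is proved in Appendix A.

**Lemma 9.** *Let $(X,Z)\sim\mathrm{PolyPivot}(\alpha)$.*

1. *We have $\mathbb EX=0$, $\mathbb EZ=\kappa_\alpha$ and $\mathbb E|X|=\kappa_\alpha/(\alpha-1)$, and $\kappa_\alpha$ obeys the bound in Theorem 7.*
2. *For fixed $\alpha$, $\Pr[|X|>t]=O(t^{-\alpha})$.*
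3. *As $\alpha\to\infty$, $\mathrm{Var}(\alpha X)=2+O(\alpha^{-1/2})$ and $(\alpha X,Z)\xrightarrow{d}(\mathrm{Lap}(1),1)$.*

By the second item, the noise has the same tail exponent $\alpha$ as PolyPlace. The published error bar reflects only the exponent $\alpha-1$. We show next that this gap is unavoidable.

## 4 The Price of an Error Bar

We use the query that has no structure beyond (1). Its datasets are the pairs $(v,S)\in G$, two pairs are adjacent when they satisfy (1), and $q^*(v,S)=v$. The local sensitivity at $(v,S)$ is $S$. It changes by a factor of at most $e^\gamma$ per step, so the smooth sensitivity is also $S$.

Every general method for smooth sensitivity must handle $q^*$. Conversely, a mechanism for $q^*$ gives one for any query when run on $(q(D),S(D))$. Thus $q^*$ is a worst-case query.

**Theorem 10.** *Let $0<\gamma<\varepsilon$. Suppose that an $\varepsilon$-DP mechanism for $q^*$ has level $\beta$, width $K$ and error $A$. Then for every $\eta\in(0,1]$,*
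$$(1+\eta)K+\frac{4A}\eta\ \ge\ e^{-\gamma}\alpha\left[\Big(\frac{\eta^2e^{-2\varepsilon}}{87A\beta}\Big)^{1/(\alpha-1)}-1\right].$$
*In particular, for fixed $\varepsilon,\gamma$ and $1\le A=o(\beta^{-1/\alpha})$, we have $K=\Omega\big((A\beta)^{-1/(\alpha-1)}\big)$.*

The dependence on $A$ is also tight, as we prove in Appendix A.

**Proposition 11.** *Fix $0<\gamma<\varepsilon$. For every query and every $1\le a\le\beta^{-1/\alpha}$, there is an $\varepsilon$-DP mechanism with level $\beta$, error $O(a)$ and width $O\big((a\beta)^{-1/(\alpha-1)}\big)$.*

So one can publish a bar of the same order as the secret quantile $\beta^{-1/\alpha}$, but only by making the expected error comparable to the bar itself.

We next consider a fixed confidence level. Let $K^*$ be the infimum of the widths of all $\varepsilon$-DP mechanisms for $q^*$ with level $\beta$, with no condition on their error.

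**Theorem 12.** *We always have $K^*\ge\ell-\varepsilon$. For fixed $\beta$, all $\varepsilon\le1$ and all sufficiently large $\alpha$,*
$$-O\Big(\frac1\alpha+\varepsilon\Big)\ \le\ K^*-\ell-\frac12\Big(\frac{3\ell^2}\alpha\Big)^{2/3}\ \le\ O\Big(\frac1\alpha\Big),$$
*where the constants depend only on $\beta$.*

*Proof.* The first claim is part of Lemma 15. The second-order lower bound is Lemma 17, and the upper bound is Lemma 18. ∎

Together, the two theorems show that the single release of Theorem 7 is asymptotically optimal at all confidence levels.

**Corollary 13.** *For every $A\ge1$ and $\delta>0$, there are $\alpha_0,\varepsilon_0>0$ such that the following holds for all $\alpha\ge\alpha_0$, $\varepsilon\le\varepsilon_0$ and $\beta\le1/2$. Every $\varepsilon$-DP mechanism for $q^*$ with level $\beta$, error $A$ and width $K$ satisfies $K\ge(1-\delta)L(\beta)$.*

*Proof.* Assume $\varepsilon\le1$, so that $\gamma\le1/\alpha$, and put $c=\ln(87Ae^2/\eta^2)$. For $0\le y<x$, convexity gives $(e^y-1)/(e^x-1)\le y/x$, and hence
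$$e^{x-y}-1\ge e^{-y}(1-y/x)(e^x-1).$$
Apply this with $x=\ell/(\alpha-1)$ and $y=c/(\alpha-1)$. For $\ell>c$, Theorem 10 and $L(\beta)\ge\ell$ yield
$$\frac K{L(\beta)}\ge\frac1{1+\eta}\left[e^{-(c+1)/(\alpha-1)}\Big(1-\frac c\ell\Big)-\frac{4A}{\eta\ell}\right].$$
Choose $\eta$ small, and then $\ell_0$ and $\alpha_0$ large, so that this is at least $1-\delta$ for $\ell\ge\ell_0$. For $\ln2\le\ell\le\ell_0$, use $K\ge\ell-\varepsilon$ and the uniform convergence $L(\beta)/\ell\to1$. ∎

### 4.1 The Packing Bound

*Proof of Theorem 10.* Set
$$\theta=\frac{\gamma}{e^\gamma-1},\qquad h=\frac{(1+\eta)K}\alpha,\qquad r=\frac{4A}{\eta\alpha},\qquad b=\theta+h+r.$$
Let $D_y=(y,\gamma)$, and let $E_y$ be the event that $H\le h$ and $|Y-y|\le r$. On $D_y$ we have $S/\varepsilon=1/\alpha$, so Markov's inequality gives
$$\Pr_{D_y}[E_y]\ge1-\frac1{1+\eta}-\frac\eta4\ge\frac\eta4.$$

Let $n$ be the least integer with $\theta e^{\gamma n}\ge\alpha b/(\alpha-1)$, and let $D^*=(0,\gamma e^{\gamma n})$. Starting from $D_y$, we may multiply the scale by $e^\gamma$ in each of $n$ steps. Along the way, the query value can move by any amount up to
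$$\sum_{j=0}^{n-1}\gamma e^{\gamma j}=\theta(e^{\gamma n}-1)\ge h+r+\frac b{\alpha-1}.$$
Hence $d(D_y,D^*)\le n$ for every $y$ in the interval $I=\big(h+r,\ h+r+\frac b{\alpha-1}\big]$.

For $y\in I$, the event $E_y$ implies $|Y|>H$, which means that the error bar misses $q^*(D^*)=0$. Each output belongs to $E_y$ for a set of $y$ of measure at most $2r$. By Fubini's theorem, group privacy and the minimality of $n$,
$$2r\beta\ \ge\ \int_I\Pr_{D^*}[E_y]\,dy\ \ge\ \frac b{\alpha-1}\cdot\frac\eta4\cdot e^{-\varepsilon}\Big(\frac{(\alpha-1)\theta}{\alpha b}\Big)^\alpha.$$
We rearrange, using $(1-1/\alpha)^{\alpha-1}\ge1/e$ and $\theta\ge e^{-\gamma}\ge e^{-\varepsilon}$:
$$\Big(\frac b\theta\Big)^{\alpha-1}\ge\frac{\eta\theta e^{-\varepsilon-1}}{8r\alpha\beta}\ge\frac{\eta^2e^{-2\varepsilon}}{87A\beta}.$$
Finally, $(1+\eta)K+4A/\eta=\alpha\theta(b/\theta-1)\ge\alpha e^{-\gamma}(b/\theta-1)$. The last claim of the theorem is the case $\eta=1$. ∎

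### 4.2 The Second-Order Bound

Fix an $\varepsilon$-DP mechanism for $q^*$ with level $\beta$ and width $K$. On the dataset $D=(v,S)$, we normalize its output as
$$x=\varepsilon(Y-v)/S,\qquad h=\varepsilon H/S.$$
For a bounded Borel function $\varphi$, define its average over all datasets by
$$\langle\varphi\rangle=\mathfrak m\Big(D\mapsto\mathbb E_D\,\frac{\varphi(x,h)+\varphi(-x,h)}2\Big).$$
This functional is linear, monotone and symmetric in $x$. It satisfies $\langle1\rangle=1$ and $\langle\mathbf 1_{x>h}\rangle\le\beta/2$. It need not be countably additive, and we never assume that it is.

**Lemma 14.** *Let $\varphi\ge0$, $|\lambda|\le\gamma$ and $|\delta|\le\varepsilon\min(1,e^{-\lambda})$. Then*
$$\big\langle\varphi\big(e^\lambda(x+\delta),\,e^\lambda h\big)\big\rangle\le e^\varepsilon\langle\varphi\rangle.$$

*Proof.* Let $g=(-\delta/\varepsilon,e^{-\lambda})$. Then $Dg\sim D$ for every $D$. An output normalized as $(x,h)$ at $D$ is normalized as $(e^\lambda(x+\delta),e^\lambda h)$ at $Dg$. With $F(D)=\mathbb E_D\varphi(x,h)$, privacy thus gives
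$$\mathbb E_D\,\varphi\big(e^\lambda(x+\delta),e^\lambda h\big)\le e^\varepsilon F(Dg).$$
Apply $\mathfrak m$ and use Fact 4. Then average the result with the same inequality for $\varphi(-x,h)$ and $-\delta$. ∎

Our test function is
$$f(x,h)=\begin{cases}0&\text{if }x\le0,\\ e^{-h-\varepsilon}(e^x-1)&\text{if }0\le x\le h+\varepsilon,\\ 1-e^{-h-\varepsilon}&\text{if }x\ge h+\varepsilon.\end{cases}$$
It takes values in $[0,1]$, is non-decreasing in $x$, and is $1$-Lipschitz in each variable. Define the *slack*
$$\Lambda=e^\varepsilon\langle f\rangle-\langle f(x+\varepsilon,h)\rangle.$$
By Lemma 14, $\Lambda\ge0$. We first show that slack increases the failure probability.

**Lemma 15.** *We have*
$$\beta\ge\langle e^{-h-\varepsilon}\rangle+\frac{2\Lambda}{e^\varepsilon-1}.$$
*In particular, $K\ge\ell-\varepsilon$.*

*Proof.* We claim that
$$f(x+\varepsilon,h)-e^\varepsilon f(x,h)\ge(e^\varepsilon-1)\big(e^{-h-\varepsilon}\mathbf 1_{x\ge0}-\mathbf 1_{x>h}\big).$$
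For $x<0$, the left-hand side is non-negative and the right-hand side is zero. For $0\le x\le h$, equality holds. For $x>h$, the claim follows from $f(x,h)\le f(x+\varepsilon,h)=1-e^{-h-\varepsilon}$.

Averaging and using symmetry, we get $-\Lambda\ge\frac12(e^\varepsilon-1)(\langle e^{-h-\varepsilon}\rangle-\beta)$, which is the first statement. Jensen's inequality gives $\mathbb E_De^{-h}\ge e^{-K}$ on every dataset. Hence $\beta\ge e^{-K-\varepsilon}$. ∎

For the rest of this section, $\beta$ is fixed, $\varepsilon\le1$ and $\alpha$ is large. Let
$$b=\Big(\frac{3\ell^2}\alpha\Big)^{1/3},\qquad k(h)=\frac3{4b}\Big(1-\frac{(h-\ell)^2}{b^2}\Big)_+.$$
Thus $k$ is a probability density supported on $[\ell-b,\ell+b]$. The next lemma says that concentrating $h$ near $\ell$ requires slack.

**Lemma 16.** *We have $\Lambda\ge\gamma\ell^2\beta e^{-2\varepsilon}\langle k(h)\rangle-O(\gamma)$.*

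*Proof.* On the three pieces of $f$, the expression $x\,\partial_xf+h\,\partial_hf$ equals
$$0,\qquad (x-h)e^{x-h-\varepsilon}+he^{-h-\varepsilon},\qquad he^{-h-\varepsilon},$$
respectively. Each is at most $2$ in absolute value. Therefore $\lambda\mapsto f(e^\lambda x,e^\lambda h)$ is $2$-Lipschitz. Take $\delta=\varepsilon e^{-\gamma}\ge\varepsilon-\gamma$. Then
$$f\big(e^{\pm\gamma}(x+\delta),e^{\pm\gamma}h\big)\ge f(x+\varepsilon,h)-3\gamma.$$

Let $\Phi$ be the distribution function of $k$. Apply Lemma 14 to $f\cdot\Phi(h)$ with $\lambda=\gamma$, and to $f\cdot(1-\Phi(h))$ with $\lambda=-\gamma$. Adding the two inequalities gives
$$e^\varepsilon\langle f\rangle\ge\big\langle f(x+\varepsilon,h)\,(1+J(h))\big\rangle-6\gamma,\qquad J(h)=\Phi(e^\gamma h)-\Phi(e^{-\gamma}h).$$
As $J\ge0$ and $f$ is non-decreasing in $x$, it follows that $\Lambda\ge\langle fJ\rangle-6\gamma$.

Next we bound $J$ from below. It is the integral of $k$ over an interval of length at least $2\gamma h$. The function $k$ is $O(b^{-2})$-Lipschitz, and $\gamma b^{-2}\le b^{-2}/\alpha=O(1)$. Hence $J(h)\ge2\gamma hk(h)-O(\gamma)$ on the support of $k$, and trivially elsewhere. We also have $|h-\ell|\,k(h)\le3/4$, and $f$ is $1$-Lipschitz in $h$. So we may replace $h$ by $\ell$ outside of $k$:
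$$\Lambda\ge2\gamma\ell\,\langle f(x,\ell)\,k(h)\rangle-O(\gamma).\tag{3}$$

For $t\ge0$, apply Lemma 14 with $\lambda=0$ a total of $\lceil t/\varepsilon\rceil$ times. With symmetry, this gives
$$\langle\mathbf 1_{x\ge t}\,k(h)\rangle\ge e^{-t-\varepsilon}\langle\mathbf 1_{x\ge0}\,k(h)\rangle\ge\tfrac12e^{-t-\varepsilon}\langle k(h)\rangle.$$
Now write $f(x,\ell)=\int_0^{\ell+\varepsilon}e^{t-\ell-\varepsilon}\mathbf 1_{x\ge t}\,dt$. The Riemann sums of this integral converge uniformly in $x$, so the integral commutes with $\langle\cdot\rangle$. We obtain
$$\langle f(x,\ell)k(h)\rangle\ge\tfrac12\ell\beta e^{-2\varepsilon}\langle k(h)\rangle.$$
Substituting into (3) finishes the proof. ∎

**Lemma 17.** *We have $K\ge\ell+b^2/2-O(\varepsilon+1/\alpha)$.*

*Proof.* Insert Lemma 16 into Lemma 15, divide by $\beta$, and use $\varepsilon\le e^\varepsilon-1\le\varepsilon e^\varepsilon$. The functions $e^{\ell-h}$ and $k/\alpha$ are $O(1)$, so the factors $e^{-O(\varepsilon)}$ cost an additive $O(\varepsilon)$. With $u=h-\ell$, we have $\frac{2\ell^2}\alpha k(h)=\frac12(b^2-u^2)_+$, and thus
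$$\Big\langle e^{-u}-1+\tfrac12(b^2-u^2)_+\Big\rangle\le O(\varepsilon+1/\alpha).\tag{4}$$

The function $e^{-u}-1+u$ is at least $u^2/2-b^3/6$ for $|u|\le b$, and it increases with $|u|$ on each side of zero. Hence, for all $u$,
$$e^{-u}-1+\tfrac12(b^2-u^2)_+\ge-u+\frac{b^2}2-\frac{b^3}6.$$
On every dataset, $\mathbb E_Du\le K-\ell$. So the left-hand side of (4) is at least $\ell-K+b^2/2-b^3/6$. The claim follows since $b^3=O(1/\alpha)$. ∎

The matching mechanism spreads $h$ almost uniformly over $[\ell-b,\ell+b]$. We describe it in Appendix A.

**Lemma 18.** *For every query, there is an $\varepsilon$-DP mechanism with level $\beta$, width $\ell+b^2/2+O(1/\alpha)$ and error $1+O(\alpha^{-2/3})$.*

## A Deferred Proofs

We begin with the two lemmas on the PolyPivot distribution.

*Proof of Lemma 6.* We have $\cosh(v/2)^{-2}=4e^v/(1+e^v)^2$. Hence $R=e^V$ has density proportional to $R^{\alpha-1}W(1,R)^{-\alpha}$. The variable $B$ has density proportional to $(1-B)^{\alpha-2}$. The map $(R,B)\mapsto(|x|,z)=(RB,R(1-B))$ has Jacobian $R$ in absolute value. The resulting density is proportional to $(R(1-B))^{\alpha-2}W(1,R)^{-\alpha}$, and $R=z+|x|$. ∎

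*Proof of Lemma 9.* Write $\mathrm{ch}=\cosh(v/2)$ and $\mathrm{sh}=\sinh(v/2)$. We use the identities
$$e^v=2\,\mathrm{ch}^2-1+2\,\mathrm{sh}\,\mathrm{ch},\qquad\int_0^\infty\mathrm{sh}\,\mathrm{ch}^{-2p-1}\,dv=\frac1p\ \ (p>0),\qquad c_{\alpha-1}=\frac{\alpha-1/2}{\alpha-1}\,c_\alpha.$$
They give $\int_0^\infty e^v\,\mathrm{ch}^{-2\alpha}dv=(\alpha c_\alpha+2)/(\alpha-1)$, and therefore
$$\mathbb Ee^V=\frac{\frac1{\alpha+1}+\frac{\alpha c_\alpha+2}{\alpha-1}}{\frac1\alpha+c_\alpha}=\frac{\alpha}{\alpha-1}\,\kappa_\alpha.$$
The three expectations follow from $\mathbb EB=1/\alpha$ and symmetry. Log-convexity of $\Gamma$ gives $c_\alpha\ge\sqrt{\pi/\alpha}$. Together with $2\alpha/(\alpha+1)\le\min(\sqrt\alpha,2)$, this bounds $\kappa_\alpha$.

The second item follows from $|X|\le e^V$ and $\mathrm{ch}\ge e^{v/2}/2$.

For the third item, note that $e^{2v}-1\le2\sinh(2v)\le16\,\mathrm{sh}\,\mathrm{ch}^3$ for $v\ge0$. Thus, for $\alpha>2$,
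$$1\le(\mathbb Ee^V)^2\le\mathbb Ee^{2V}\le1+\frac{16}{(\alpha-2)c_\alpha}=1+O(\alpha^{-1/2}).$$
With $\mathbb EB^2=2/(\alpha(\alpha+1))$, this gives the variance. It also shows that $e^V\to1$ in probability. Finally, $\Pr[\alpha B>t]=(1-t/\alpha)_+^{\alpha-1}\to e^{-t}$, which gives the convergence in distribution. ∎

To trade accuracy for width, we insert a plateau into the density.

*Proof of Proposition 11.* Draw $(X,Z)$ from the density proportional to
$$z^{\alpha-2}\,W\big(1,\ z+(|x|-az)_+\big)^{-\alpha},$$
and release $Y$ and $\hat S$ as in Theorem 7. The output density has the form (2) with $r=z+(|y-q(D)|-az)_+$. This is still $1$-Lipschitz in $q(D)$, so Lemma 8 gives privacy.

Let $N=\int_0^\infty R^{\alpha-1}W(1,R)^{-\alpha}dR$. The region $|x|>az$ has unnormalized mass $2N/(\alpha-1)$, and on it $(X-aZ\operatorname{sgn}X,\,Z)$ is distributed as $\mathrm{PolyPivot}(\alpha)$. The region $|x|\le az$ has mass $2aN$, and on it $Z$ is distributed as $e^V$. Hence $\mathbb EZ=O(1)$, $\mathbb E|X|=O(a)$, and
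$$\Pr[|X|>(a+t)Z]=\frac{(1+t)^{-(\alpha-1)}}{1+a(\alpha-1)}.$$
Take $t=((\alpha-1)a\beta)^{-1/(\alpha-1)}$ and $H=(a+t)\hat S/\gamma$. The level is $\beta$ and the width is $O(a+t)$. The assumption $a^\alpha\beta\le1$ implies $a=O(t)$. ∎

It remains to construct the mechanism that is optimal to second order.

*Proof of Lemma 18.* Let $w=b/\ell=\Theta(\alpha^{-1/3})$, $m=\alpha-1$ and $n=\alpha-2$. Draw $(X,U)\in\mathbb R^2$ from the density proportional to
$$\exp\big(-m\max\{\ln(1+|x|),\ |u|-w\}\big).$$
With $s=S(D)/\gamma$, release $Y=q(D)+sX$ and $H=\tau se^U/\alpha$. The constant $\tau\in[\ell/2,2\ell]$ is chosen below.

*Privacy.* The output is a function of $(Y,\ln s+U)$. Up to a dataset-independent factor, the density of this pair at $(y,\zeta)$ is
$$s^{-1}\exp\big(-m\max\{\ln(1+|y-q(D)|/s),\ |\zeta-\ln s|-w\}\big).$$
For $D'\sim D$, property (1) gives
$$1+\frac{|y-q(D')|}{s'}\le1+\gamma+e^\gamma\frac{|y-q(D)|}s\le e^\gamma\Big(1+\frac{|y-q(D)|}s\Big).$$
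So both terms of the maximum change by at most $\gamma$, and so does $\ln s$. The privacy loss is at most $(m+1)\gamma=\varepsilon$.

*The distribution.* Let $\rho=\ln(1+|X|)$. The pair $(\rho,U)$ has density proportional to $e^{\rho-m\max\{\rho,|u|-w\}}$. Let $E$ be the event $|U|\le w$. Conditioned on $E$, the variable $U$ is uniform on $[-w,w]$, and $n\rho$ is an independent standard exponential. The unnormalized mass of $E$ is $2w/n$.

On $E^c$, the unnormalized density of $\rho$ is $2e^{-n\rho}(\rho+1/m)$. Consequently,
$$p:=\Pr[E^c]=\frac2{\alpha w}+O(1/\alpha),\qquad\Pr[n\rho>t\mid E^c]=e^{-t}\Big(1+\frac{m}{m+n}\,t\Big).$$
These formulas give the error $\alpha\,\mathbb E[e^\rho-1]=1+O(p)=1+O(\alpha^{-2/3})$.

On $E^c$, the excess $\xi=|U|-w$ has unnormalized density
$$2e^{-m\xi}(e^\xi-1)+2e^{-n\xi}/n\le2(\xi+1/n)e^{-n\xi},$$
and the total mass is $\Theta(\alpha^{-2})$. Thus $\mathbb E[e^\xi-1\mid E^c]=O(1/\alpha)$. In particular, $\Pr[|U|>2w\mid E^c]=O(w)$ and $\mathbb E[e^U\mid E^c]=1+O(w)$.

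*Level and width.* The error bar fails exactly when $n\rho>n\ln(1+\tau e^U/\alpha)$. For $|U|\le2w$, the right-hand side is $\tau e^U+O(1/\alpha)$. A Taylor expansion in $U$, with $w^3=O(1/\alpha)$, gives
$$\Pr[\text{fail}\mid E]=e^{-\tau}\Big(1+\frac{(\tau^2-\tau)w^2}6\Big)+O(1/\alpha),$$
$$\Pr[\text{fail}\mid E^c]=e^{-\tau}\Big(1+\frac\tau2\Big)+O(w).$$
Since $pw=O(1/\alpha)$, we get, uniformly in $\tau$,
$$\Pr[\text{fail}]=e^{-\tau}\Big(1+\frac{(\tau^2-\tau)w^2}6+\frac\tau{\alpha w}\Big)+O(1/\alpha).$$
For large $\alpha$, this is at most $\beta$ if
$$\tau=\ell+\frac{(\ell^2-\ell)w^2}6+\frac\ell{\alpha w}+\frac C\alpha$$
and the constant $C$ is large enough. The width is then
$$\tau\,\mathbb Ee^U=\tau\Big(1+\frac{w^2}6+O(1/\alpha)\Big)=\ell+\frac{\ell^2w^2}6+\frac\ell{\alpha w}+O(1/\alpha).$$
The two middle terms equal $b^2/6$ and $b^2/3$, which sum to $b^2/2$. ∎

## B Splitting the Privacy Budget

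Here we justify the comparison in Section 1.1. Fix a split $\varepsilon=\varepsilon_1+\varepsilon_2$ and let $\alpha_i=\varepsilon_i/\gamma$. Draw independent $U\sim\mathrm{Lap}(1/\alpha_1)$ and $X\sim\mathrm{PolyPlace}(1,\alpha_2)$. Release $Y=q(D)+XS(D)/\gamma$ and $H=c\,e^US(D)/\gamma$, where $c>0$ depends on $\beta$.

**Claim 19.** *This mechanism has finite width only if $\gamma<\varepsilon/2$. If it has level $\beta$, then its width is $\Omega(\beta^{-2/\alpha})$ as $\beta\to0$.*

*Proof.* PolyPlace is defined for $\alpha_2>1$. The width $\alpha c\,\mathbb Ee^U$ is finite only for $\alpha_1>1$. Hence $\alpha>2$.

For $|x|\ge1$, the PolyPlace density is proportional to $(1+|x|)^{-\alpha_2-1}$ [9]. For small $\beta$ we must have $c\ge1$, and then
$$\beta\ge\Pr[|X|>c]\Pr[U\le0]=\Omega(c^{-\alpha_2}),$$
$$\beta\ge\Pr[|X|>1]\Pr[e^U\le1/c]=\Omega(c^{-\alpha_1}).$$
Since $\min(\alpha_1,\alpha_2)\le\alpha/2$, we get $c=\Omega(\beta^{-2/\alpha})$. The width is at least $\alpha c$. ∎
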